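# A Termination Trichotomy for Isolated Navigational UML Artifact Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Artifact-centric process models written in UML and OCL describe both the data of a business entity and the tasks that change it. Calvanese, Montali, Estañol and Teniente showed that termination of navigational models is decidable when navigation is acyclic and cardinalities are bounded, and undecidable when either requirement is dropped. We determine how far these requirements can be weakened. We fix the *skeleton* of a class diagram (its hierarchy, associations, navigable roles and upper cardinality bounds) and consider all navigational models over it that have finite control and non-interacting instances. For every skeleton, termination is PSPACE-complete, EXPTIME-complete or undecidable, and three patterns account for all undecidability. The middle case admits cyclic navigation and unboundedly many objects per artifact. We also find the exact boundary for μ-calculus properties of an instance's lifecycle, which admits strictly fewer skeletons.

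## 1. Introduction

An artifact-centric business process follows an entity, such as an order or a contract, through the tasks that update its data. A basic correctness requirement is *termination*: whatever has happened so far, every instance must still be able to reach its final state.

Calvanese, Montali, Estañol and Teniente [5] studied this requirement for BAUML, a modeling approach based on UML and OCL. In their *navigational* models, a task reaches objects only by following roles from the artifact. They obtain decidability when the navigated roles form no cycle (*unidirectionality*) and have numeric upper bounds (*cardinality-boundedness*). For each of the two conditions, they exhibit a class diagram that violates it and makes termination undecidable.

This leaves open what happens for all other diagrams. A document with a revision history, for instance, is not unidirectional, and its size is not bounded.

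We settle the question for each skeleton separately, for navigational models with finite control and isolated instances. Attributes and lower cardinality bounds are left to the model. The answer depends on three patterns, called star, fork and bypass.

| Skeleton | Termination, skeleton fixed | Skeleton part of the input |
|---|---|---|
| Snapshots of bounded size | PSPACE-complete | EXPSPACE-complete |
| Unbounded, with no star, fork or bypass | EXPTIME-complete | 2EXPTIME-complete |
| With a star, fork or bypass | Π⁰₂-complete | Π⁰₂-complete |

The class of [5] lies in the first row and is already EXPSPACE-hard. The second row is a new decidable class. By the third row, no condition on skeletons can go further. Stars and forks generalize the two counterexamples of [5], while a bypass is a different obstacle, which yields a queue.

We also show that the property matters. For μ-calculus properties of an instance's lifecycle, a skeleton of the second row remains decidable exactly when only boundedly many of its objects can carry strings.

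Section 2 fixes the framework and Section 3 gives an example. Section 4 contains the results and their proofs. Sections 5 and 6 discuss earlier work and remaining questions.

## 2. The BAUML Framework

A BAUML model consists of a class diagram, OCL constraints, a state machine for each artifact, and activity diagrams whose tasks have OCL contracts.

We consider navigational models with one artifact, no OCL constraints, and finitely many control locations. Instances are *isolated*: they are created independently, they share no read-write object, and no key or cardinality constraint relates them. Initially there is no instance. Read-only data are fixed, so we treat a reference to a read-only object as a finite-valued attribute.

**Skeletons.** A skeleton Σ consists of:

- A finite set of *types* (concrete classes), some of which are *artifact types*. A superclass stands for a set of types.
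- A finite set of associations, each with two mutually inverse roles ρ and ρ⁻. A role has a domain and a range, which are sets of types, and an upper bound u(ρ) ∈ {1, 2, …, ∗}, written in binary.
- A set of *target roles*, which may be navigated. It contains at least one role of each association. The other roles are *source roles*.
- A set of *data types*, which may have string attributes. It includes the artifact types.

**Snapshots.** A link between objects y and z is written (y,ρ,z), or equivalently (z,ρ⁻,y), and we call z a ρ-partner of y. If ρ is a target role, the orientation (y,ρ,z) is an *arc*, with *origin* y and *head* z.

A *snapshot* is a finite set of typed objects and well-typed links such that:

- exactly one object, the *root*, has an artifact type;
- no object has more than u(ρ) ρ-partners, for any role ρ;
- every object is reachable from the root along arcs.

A *route* is a path of arcs that starts at the root and repeats no object.

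**Models.** A model B over Σ chooses Boolean attributes for any types, string attributes for data types, and lower cardinality bounds. It also specifies control locations, tasks, and a *radius* r ≥ 1, written in unary. Each location belongs to a lifecycle state, and the lifecycle states refine the artifact types.

A *state* of an instance is a snapshot with attribute values and a location. The initial task creates a state with at most r objects. The *view* of a state consists of the objects within r arcs of the root, with their attributes and the links among them. A step has three parts.

1. A task may change the location, the type of the root, and the attributes of viewed objects. It may create up to r objects per viewed object, and add or remove links among viewed and new objects. Nothing else changes. The permitted changes are given by a first-order sentence about the viewed and new objects before and after the task. It may compare strings, string parameters and constants for equality.
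2. Unreachable objects are discarded.
3. The step is allowed only if the result is a snapshot that meets the lower bounds.

This is our formal reading of navigational contracts, with the usual frame assumption. The radius bounds how far a contract navigates and how much it creates.

Our reductions use only *simple* tasks. A simple task names a few objects by following target roles, and tests their existence, identity and attributes. It then creates a fixed number of objects, and updates attributes and links among the named and new objects. Such a task is a navigational OCL contract in the style of Table 3 of [5]: objects are named with `let` and `@pre` and created with `oclIsNew()`, and each link is asserted or denied through its target role.

## 3. Example

Consider an artifact `Doc` with a revision history. Its skeleton has further types `Log`, `Rev` and `Note`, and the following associations.

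| Target role | From | To | Bound | Inverse role |
|---|---|---|---|---|
| *log* | `Doc` | `Log` | 1 | source, bound 1 |
| *prev* | `Log`, `Rev` | `Rev` | 1 | *next*: target, bound 1 |
| *cites* | `Doc`, `Rev` | `Note` | 3 | source, bound ∗ |

In a snapshot, the revisions form one list that starts at the log, and they may share notes in any pattern. Tasks can add a revision, undo the latest one, and edit the notes within reach. The history can be arbitrarily long and is navigated in both directions, so the decidability theorems of [5] do not apply.

We will also consider three variants:

- **(V1)** The bound of *cites* is ∗.
- **(V2)** The bound of *log* is 2.
- **(V3)** The role *next* is a source role with bound 2.

## 4. Verification over a Skeleton

We first show that each of three patterns makes termination undecidable. We then prove that there is no other obstacle.

### 4.1 Verification Logic

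A *lifecycle property* has the form

$$\nu Z.\,\big(\forall x.\,C(x)\to\varphi(x)\big)\wedge[-]Z .$$

Here C is the artifact class A or a lifecycle state. The formula φ is a modal μ-calculus formula whose atoms test the lifecycle state of x. It has no quantifiers and no free fixpoint variables.

*Termination*, as defined in [5], is the case C = A with

$$\varphi(x)=\mu Y.\,\mathrm{term}(x)\vee\big(A(x)\wedge\langle-\rangle Y\big).$$

*Guarded termination* uses the same φ and takes for C a designated lifecycle state.

Since instances are isolated, termination holds exactly when a terminal state can be reached from every reachable state of a single instance.

### 4.2 Machines

We use four known results.

- **(M1)** From a Turing machine T one can compute a deterministic 2-counter machine that halts on ⟨2ᵈ,0⟩ exactly when T halts on d [9].
- **(M2)** For s(n) ≥ log n, deterministic machines with work space O(s) and one unbounded stack accept exactly the languages decidable in time $2^{O(s)}$ [6].
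- **(M3)** A one-way nondeterministic register automaton reads a word over an infinite alphabet, storing letters in finitely many registers and comparing them for equality. It is undecidable whether such an automaton accepts all words [12].
- **(M4)** Modal μ-calculus model checking of finite pushdown systems is decidable [14].

### 4.3 Stars, Forks and Bypasses

A *sort* is a pair (ρ,t), where ρ is a target role and t is a non-artifact type in its range. The *sort graph* Γ has an edge from (ρ,t) to (σ,t′) when t is in the domain of σ, and either σ ≠ ρ⁻ or u(σ) ≥ 2.

An arc whose head is not the root has a sort, given by its role and the type of its head. The arc is *recurrent* if this sort lies on a cycle of Γ. A *recurrent leaf* is an object that has a single link and is entered through it by a recurrent arc.

We say that Σ has:

- a **star** if some snapshot has an arc whose role has bound ∗ and whose head is not the root;
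- a **fork** if some snapshot has two recurrent leaves;
- a **bypass** if some snapshot has a recurrent arc whose link can be removed without making any object unreachable.

Σ is *linear* if it has none of the three. It is *bounded* if its snapshots have bounded size.

**Theorem 4.1.** *If Σ is not linear, termination of models over Σ is Π⁰₂-complete. Hardness holds with simple tasks and Boolean attributes only.*

*Proof.* Steps are decidable, so the condition "from every reachable state there is a run to a terminal state" is Π⁰₂.

For hardness we implement two counters. The initial task creates a fixed *base* snapshot. Its objects get distinct labels, encoded in Boolean attributes, so a simple task can name all of them. All lower bounds are zero.

*Star.* Take the witnessing snapshot as the base, and let (y,ρ,z) be the arc. Counter i is the number of additional ρ-partners of y that have the type of z and carry label i. Each of them has only this link, so all bounds hold. Simple tasks add such a partner, remove one, or test that there is none.

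*Fork.* Let (ρ₀,t₀), …, (ρₖ,tₖ) = (ρ₀,t₀) be a cycle of Γ, and write ρ = ρ₀. A *block* is a path of new objects o₀, …, oₖ₋₁, where oᵢ has type tᵢ and is entered by ρᵢ for i ≥ 1. Blocks are chained by a ρ-arc from the last object of one to the first object of the next. By the definition of Γ, a chain respects the upper bounds. Labels record the position of each object in its block and one letter per block.

Let z be a recurrent leaf entered by (y,ρ,z), and take a cycle through the sort of this arc. Replacing z by a possibly empty chain of blocks, attached to y by ρ, gives a snapshot. One simple task inserts a block after y. Another reads the first block, unlinks its objects, and links y to the second block if there is one. Thus **every recurrent leaf provides a stack**. A fork provides two independent stacks, hence two counters.

*Bypass.* Let G be the witnessing snapshot, (y,ρ,z) the arc, and ℓ its link. Use blocks for the sort of this arc. We may assume y ≠ z: otherwise insert one block into ℓ and take the link that leaves this block.

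Represent a word by replacing ℓ with a chain of blocks from y to z, one block per letter. The empty word is represented by ℓ itself. This gives a snapshot, in which every base object is reachable through G − ℓ by fewer than |G| arcs. The first letter is read and removed at y, as before.

To append a letter, a simple task does the following.

1. It creates an object z′ with the type and label of z, and transfers to z′ all links that z has in G − ℓ.
2. The old z now has only its incoming ρ-link. The task relabels it as the first object of a new block and creates the rest of that block.
3. It links the last object of this block to z′ by ρ.

The link entering the old z is untouched, so the task need not see its origin. The result represents the longer word, with z′ in place of z. We therefore have a queue.

Let counter i be the number of letters i in the queue. An increment appends i. A conditional decrement appends a marker and rotates the queue until the marker comes out, dropping the first i that it meets and noting whether there was one.

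*The reduction.* Given T, the model starts from ⟨1,0⟩ and doubles the first counter any number of times. It then runs the machine of (M1), and enters the terminal state if that machine halts. From every state of the doubling phase one can go on to start the machine, and it can be started on every ⟨2ᵈ,0⟩. So termination holds exactly when T halts on all inputs, which is Π⁰₂-hard. ∎

### 4.4 Linear Skeletons

Let Σ be linear. Let n be the number of sorts and Δ the sum of the finite upper bounds, and put β = (Δ+1)ⁿ. There is no star, so at most β objects can be reached from a given object by at most n arcs whose heads are not the root.

A *gate* of a snapshot is a recurrent arc that lies on a route. For a gate e, let S(e) be the set of objects that are unreachable without the link of e.

**Lemma 4.2.** *In every snapshot:*

*(a) A route has at most n non-recurrent arcs.*

*(b) The head of a gate e lies in S(e), and e is the only arc entering S(e). All of S(e) is reachable from this head inside S(e).*

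*(c) The gates can be numbered e¹, e², … so that, for i < j, the set S(eⁱ) contains S(eʲ) and the origin of eʲ. The recurrent arcs on any route to the head of eʲ are exactly e¹, …, eʲ. We call j the* rank *of eʲ.*

*(d) At most jβ objects lie outside S(eʲ). A snapshot with fewer than j gates has at most jβ objects. If e is the last gate, then |S(e)| ≤ β.*

*Proof.* (a) Let (x,ρ,y) and (y,σ,z) be consecutive arcs of a route. If σ = ρ⁻, then y has the two σ-partners x and z, so u(σ) ≥ 2. The sorts along a route therefore form a walk in Γ, and a sort that occurs twice lies on a cycle.

(b) The origin of e is reachable without its link. If the head were too, all objects would be, and we would have a bypass. So the head lies in S(e). Any other arc entering S(e) would make its own head reachable without the link of e. Hence a route into S(e) enters by e and never leaves.

(c) By (b), every route to the head of a gate ends with that gate. So two distinct gates e and e′ have distinct heads and distinct links. Let U be the set of objects reachable without both links. If U contained both origins, then U together with the two heads and the two links would be a fork.

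Suppose then that the origin y′ of e′ is not in U. No route to y′ uses the link of e′, so every route to y′ uses the link of e. Thus y′ ∈ S(e). Every route into S(e′) passes through y′, so S(e′) ⊊ S(e). This orders the gates. A route to the head of eʲ contains all earlier gates. It contains no later one, because every route to a later gate first passes through the head of eʲ.

(d) By (a), the end of a route is within n arcs of the head of its last gate, or of the root if it has no gate. An object outside S(eʲ) has a route that avoids eʲ, and hence avoids all later gates. It is therefore within n arcs of one of j objects. The other two claims follow in the same way. ∎

Now fix a model of radius r, and put

$$b=(r+1)^2\beta,\qquad R=(n+1)b,\qquad K=3R\beta^2 .$$

The *front* of a state is the complement of $S(e^{r+1})$, or the whole snapshot if there are at most r gates. It contains the view and has at most (r+1)β objects. The front and the objects created in one step therefore number at most b.

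The *ports* of a set X of objects are the objects outside X that are linked to an object in X. Every association has a target role. So, by Lemma 4.2(b), every port of S(e) other than the origin of e is the head of an arc leaving S(e). This has the following consequence.

**Freezing.** Let e have rank greater than r, so that S(e) is disjoint from the view. If a step makes the origin of e unreachable, all of S(e) is discarded. Otherwise the objects of S(e) survive with all their attributes and links, e remains a gate, and S(e) can only grow.

This growth is the main difficulty. A task can attach objects to a port of S(e) and then cut every other path to them. They now lie behind e, at the bottom of what should be a stack. The absence of a bypass limits how much can be stored in this way.

**Lemma 4.3.** *Let G₀, …, Gₘ be consecutive states of an instance, and let e be a gate of each. Suppose that its rank exceeds r in Gₜ for all t < m, and is at most R in G₀ and in Gₘ. Let Xₜ be S(e) computed in Gₜ. Then:*

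*(a) at most nb gates of Gₘ have their head in Xₘ ∖ X₀;*

*(b) at most K objects of Gₘ lie outside X₀.*

*Proof.* By freezing, X₀ ⊆ … ⊆ Xₘ, and the links at objects of Xₜ do not change after time t. The *level* of an object of Xₘ is the least t such that it lies in Xₜ.

*Each positive level has at most b objects.* Fix t < m. Let f be the gate of rank r+1 in Gₜ, and let Y = S(f) in Gₜ. It suffices to show that no w ∈ Y ∖ Xₜ lies in Xₜ₊₁, since level t+1 then consists of front objects and new objects.

If such a w exists, then f ≠ e, so the origin of e is in Y. In Gₜ, some route to w avoids e. Its final part runs from the head of f to w inside Y, and the task does not touch this part. In Gₜ₊₁, a route to the origin of e avoids e and must enter Y through f. So the head of f, and with it w, is still reachable without e.

*Proof of (a).* Suppose there is such a gate. By Lemma 4.2(c), all of them lie on one route π of Gₘ that ends in Xₘ. For every t, the only arc of Gₘ entering Xₜ is e. Hence π stays in Xₘ after e, and its levels start at 0 and never decrease.

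Consider an arc (v,σ,w) of π that goes from level t to a higher level. Its link is not the link of e. It already existed in Gₜ, with v ∈ Xₜ and w ∉ Xₜ. In Gₜ both ends are reachable without this link: v by going through e and then staying inside Xₜ, and w by avoiding Xₜ. Since there is no bypass, the arc is not recurrent.

By Lemma 4.2(a), π has at most n such arcs. It thus meets at most n positive levels, which together have at most nb objects.

*Proof of (b).* At most Rβ objects of Gₘ lie outside Xₘ. A route to an object of Xₘ ∖ X₀ enters X₀, leaves it to a port of X₀, and then stays in Xₘ ∖ X₀. Its end is within n arcs of that port or of the head of a gate counted in (a). The ports of X₀ are objects of G₀ outside X₀, so there are at most Rβ of them. The total is at most Rβ + (Rβ + nb)β ≤ K. ∎

**Lemma 4.4.** *An instance is simulated step for step, up to finite deterministic sequences of auxiliary moves, by a pushdown system in which every control state and stack symbol describes at most K objects. Its moves are invariant under permutations of strings that fix the constants of B, and can be recognized in space polynomial in K and |B|.*

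*Proof.* Along a run we maintain a stack of frames (e₁,F₁), …, (eₕ,Fₕ), with the last frame on top. Each eᵢ is a gate, and Fᵢ is the value that S(eᵢ) had when the frame was pushed. Between tasks we apply the following rules as long as possible.

1. If the top gate has rank at most r, pop its frame.
2. If the stack is empty and there are more than r gates, push the last gate.
3. If the top gate has rank greater than r+1, push the gate that precedes it.

At most one rule applies at a time, and no pop follows a push. The process therefore ends in a *settled* situation: either the top gate has rank r+1, or the stack is empty and there are at most r gates. Tasks are executed only then. If a task makes the top gate unreachable, we clear the stack.

By freezing, F₁ ⊆ … ⊆ Fₕ, and the attributes and links of Fᵢ do not change while its frame is on the stack. Adjacent frames also keep consecutive ranks. Indeed, when eᵢ₊₁ is pushed, there is a path inside Fᵢ₊₁ from its head to the head of eᵢ whose only recurrent arc is eᵢ, and this path is preserved.

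*Size.* We claim that the top gate always has rank at most R, and that there are at most R gates whenever the stack is empty. This holds initially, and it is preserved by each kind of move.

- A push clearly preserves it.
- After a task that finds the stack empty or clears it, only front objects and new objects remain. There are at most b of them.
- After any other task, a route to the origin of the top gate uses only such objects. The rank is thus at most b.
- After a pop that leaves a frame, the top gate has rank at most r+1.
- Suppose a pop empties the stack. At most r gates have rank at most that of e₁, and the others have their heads in S(e₁). We have |F₁| ≤ β, because e₁ was the last gate when it was pushed. By Lemma 4.3(a), there are at most r + β + nb ≤ R gates.

Let W be the set of objects outside Fₕ, or the set of all objects if the stack is empty. Lemmas 4.3(b) and 4.2(d) give |W| ≤ K.

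*Encoding.* The control state records:

- the location, and the objects of W with their attributes and the links among them;
- the sort and origin of eₕ, and a numbering of the ports of Fₕ, fixed when the frame was pushed;
- for each port and role, the number of its partners in Fₕ, capped at one more than the largest numeric cardinality bound.

Paths enter Fₕ only through eₕ, and can then reach every port other than its origin. Reachability within W can therefore be computed by contracting Fₕ to one node. The rank of eₕ and the gate preceding it are read from a route to its origin, which lies in W.

In a settled situation the view lies in W. The control state thus suffices to execute a task, discard unreachable objects, and check types and bounds. Objects of Fₕ need no check, since their links are unchanged.

To push a gate f, save the current control state as a stack symbol, with W ∩ S(f) marked and the ports of S(f) numbered. Then remove the marked objects from W, adding their links to the capped counts. To pop, glue the marked part back along the numbered ports. Each port of the uncovered frame is either marked or numbered, so its saved number and counts can be restored. To clear the stack, push a bottom marker that is never popped. The initial stack holds one such marker.

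Each reachable configuration thus represents a reachable state, up to isomorphism. Auxiliary moves preserve that state, and the moves of a settled configuration are exactly its steps. Strings are only copied and compared, and first-order sentences can be evaluated in polynomial space. ∎

We can now prove the converse of Theorem 4.1.

**Theorem 4.5.** *Termination of models over linear skeletons is decidable in time exponential in a polynomial of K and |B|.*

*Proof.* We work with the pushdown system of Lemma 4.4. The *top pair* of a configuration is its control state q together with its top symbol γ. Define two relations on runs that start with control state q and stack γ.

- Ret(q,γ,q′) holds if such a run empties the stack in control state q′.
- Hit(q,γ,q′,γ′) holds if such a run reaches the top pair (q′,γ′).

Call (q,γ) *stuck* if Ret(q,γ,q′) holds for no q′, and Hit(q,γ,q′,γ′) holds for no terminal q′.

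Termination fails exactly when some reachable configuration has a stuck top pair. Such a configuration clearly cannot reach a terminal one. Conversely, suppose a reachable configuration cannot reach a terminal one. Among the configurations reachable from it, choose one of least stack height. Its top symbol is never popped, so its top pair is stuck.

Both relations have inductive definitions. Ret is the least relation such that:

- it contains the pop moves;
- a move (q,γ) → (p,γ) and Ret(p,γ,q′) give Ret(q,γ,q′);
- a move (q,γ) → (p,δγ), Ret(p,δ,p′) and Ret(p′,γ,q′) give Ret(q,γ,q′).

Hit is the reflexive and transitive closure of two kinds of passage between top pairs: a move that is not a pop, and a push followed by a return.

It remains to handle the infinitely many strings, for which we use a renaming argument of the kind found in [11]. Let s ≤ K|B| bound the number of strings in a control state or stack symbol. Let V consist of the constants and 6s further strings. Every instance of the rules above mentions at most six control states and symbols.

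A derivable fact over V has a derivation over V, by induction on the height of the derivation. Indeed, a permutation that fixes the constants and the strings of the conclusion moves the last rule instance into V. The renamed premises have derivations of the same heights as before.

Likewise, an initial pair and a top pair reachable from it can be renamed into V. If a pair over V is not stuck, a fact that shows this can be renamed into V while fixing the pair. So it suffices to compute Ret and Hit over V. There, each control state and symbol has a description of length polynomial in K and |B|, which gives the time bound. ∎

The convention of discarding unreachable objects is not essential. Our reductions unlink every object that they drop. If such objects stayed and counted towards cardinalities, the encoding would also store, for each object and role, the capped number of its unreachable partners.

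### 4.5 The Trichotomy

**Theorem 4.6.** *For every skeleton Σ, termination of models over Σ, as defined in Section 2, is:*

1. *PSPACE-complete if Σ is bounded;*
2. *EXPTIME-complete if Σ is linear and not bounded;*
3. *Π⁰₂-complete if Σ is not linear.*

*Exactly one case applies, and it can be determined from Σ in polynomial time.*

*Proof.* Case 3 is Theorem 4.1. Its constructions give arbitrarily large snapshots, so bounded skeletons are linear.

Let Σ be linear. If some snapshot has a gate, then a route ending with that gate is a snapshot with a recurrent leaf. This provides a stack, and Σ is unbounded. Otherwise every snapshot has at most β objects, by Lemma 4.2(d).

*Upper bounds.* For fixed Σ, the number K is polynomial in r, so Theorem 4.5 gives EXPTIME.

Suppose now that every state holds at most s strings, and let V consist of the constants and 2s further strings. Any successor of a state over V can be renamed into V while fixing that state. Equality up to renaming is therefore a bisimulation between the instance and its restriction to V. For bounded Σ, the restricted states have descriptions of length polynomial in β and |B|. Two nested reachability tests then decide termination in space polynomial in β and |B|.

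*Lower bounds.* Over any skeleton, Boolean attributes of the artifact can hold the configuration of a deterministic polynomial-space machine. Tasks compute the next configuration and enter the terminal state on acceptance. Termination holds exactly when the machine accepts, which gives PSPACE-hardness. In case 2 we also have a stack, and (M2) gives EXPTIME-hardness.

*Recognition.* A star or a gate can be witnessed by a single route. A witness for a fork can be pruned to two branches of a spanning tree. A witness for a bypass can be pruned to its link ℓ and the branches leading to the ends of ℓ in a spanning tree that avoids ℓ.

So it suffices to consider at most four distinguished objects, joined by at most three internally disjoint paths and possibly one more link. Enumerate the pattern, the types of these objects, the extra link, the first and last sort of each path, and whether each path is a single arc. There are polynomially many choices. For each, the bounds at the distinguished objects and the distinctness of the links are checked directly. Existence of the paths and recurrence of sorts are reachability questions in Γ. ∎

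In the class of [5], cardinality-boundedness excludes stars, and unidirectionality (with associations inherited by subclasses) makes Γ acyclic. Its skeletons are therefore bounded.

**Theorem 4.7.** *When the skeleton is part of the input, termination is 2EXPTIME-complete for linear skeletons and EXPSPACE-complete for bounded ones. EXPSPACE-hardness holds already for unidirectional skeletons whose bounds are at most 2.*

*Proof.* The numbers β and K are at most exponential in a polynomial of the input size. The upper bounds follow from Theorem 4.5 and the proof of Theorem 4.6.

For hardness, take types C₁, …, Cₖ. A target role cᵢ of bound 2 leads to Cᵢ from Cᵢ₋₁, where C₀ is the artifact. The inverse roles are source roles of bound 1. Every object of these types has an address bit, and objects of type Cₖ also store a tape symbol. The artifact a holds a tape position in bits p₁, …, pₖ. The current cell is named by the expression

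`a.c1->exists(x1 | x1.bit = a.p1 and x1.c2->exists(x2 | x2.bit = a.p2 and ...))`

which has size polynomial in k. For each i, one task creates the i-th object on this path when it is the first one missing. New cells are blank.

This implements a tape of 2ᵏ cells in a model of polynomial size. Simulating a deterministic machine as before gives EXPSPACE-hardness. Adding the log and the revision list of Section 3 leaves the skeleton linear and provides a stack. Then (M2) gives 2EXPTIME-hardness. ∎

### 4.6 Lifecycle Properties

The proof of Theorem 4.5 uses the fact that every successor of a state violating termination also violates it. This fails for guarded termination, and the boundary moves.

**Theorem 4.8.** *Lifecycle properties are decidable for models over Σ if and only if Σ is linear and its snapshots contain boundedly many objects of data types. If Σ is linear and this number is unbounded, guarded termination is already undecidable.*

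*Proof.* By Theorem 4.1 we may assume that Σ is linear.

Suppose some snapshot has more than (n+1)β objects of data types. Take a spanning tree of routes. Assign each object to the last gate on its route, or to the root if there is none. Each gate, and the root, receives at most β objects. So at least n+1 gates receive an object of a data type. Two of them, e and a later gate e′, have the same sort.

Take as a block the subtree below e with the subtree below e′ removed. It contains an object of a data type. Since e and e′ have the same sort, copies of this block can be chained within the bounds and attached to the route that leads to the origin of e. As in Theorem 4.1 we obtain a stack, now with a string in every entry. In particular, the number of objects of data types is unbounded.

Given a register automaton, build a model that first pushes arbitrary strings and may at any time enter a lifecycle state `Check`. From `Check` it moves to a new lifecycle state, in which it simulates the automaton on the strings that it pops. The registers are string attributes of the artifact, and acceptance leads to the terminal state. Guarded termination for `Check` holds exactly when the automaton accepts every word. This is undecidable by (M3).

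Otherwise every state holds at most (n+1)β|B| strings. A new instance can always be created, and steps of other instances leave x unchanged. So φ(x) can be evaluated on a single instance with a self-loop added to every state. By the bisimulation in the proof of Theorem 4.6, we may restrict strings to a finite set. Lemma 4.4 then gives a finite pushdown system.

Add self-loops to its settled configurations, and replace every subformula ⟨−⟩ψ by

$$\langle-\rangle\,\mu Y.\,\big((\mathit{settled}\wedge\psi)\vee(\neg\mathit{settled}\wedge\langle-\rangle Y)\big).$$

Treat [−]ψ in the same way. This skips the auxiliary moves, which are deterministic and finitely many. By (M4), we can decide whether the resulting formula holds in all reachable settled configurations that satisfy C. ∎

We return to the example. Its skeleton has no star. Its recurrent arcs join members of the single list, none of whose links can be removed, and only the last revision can be a recurrent leaf. The skeleton is thus linear and unbounded, and termination is EXPTIME-complete.

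If only `Doc` and `Log` are data types, all lifecycle properties are decidable. If revisions may carry a string, guarded termination is undecidable, although termination is not.

Variant (V1) has a star and (V2) has a fork. Variant (V3) has a bypass, because the last revision may point back to the first. So the bound on a role that is never navigated can decide whether verification is possible.

## 5. Related Work

The closest work is [5], from which we take the framework, the termination property and the use of counter machines. The diagrams in its Theorems 4.3 and 4.5 contain a star and a fork, respectively, and our first two reductions generalize those constructions. Its decidability results rest on state-boundedness [2], which is not available in case 2 of Theorem 4.6. It does not determine the complexity of its decidable class. Montali and Calvanese [10] study the related notion of soundness for case-centric processes and give sufficient conditions for its decidability. To our knowledge, no earlier work classifies all skeletons.

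Other approaches admit unbounded data under different restrictions. Hierarchical artifact systems [8] restrict the use of updatable relations and verify linear-time properties. Data-aware BPMN [4] addresses safety by backward reachability. Recency-bounded verification [1] also exploits a stack discipline, through nested words, but imposes it on runs as an under-approximation. Here the discipline follows from the class diagram and covers every run.

Pushdown encodings are known for recursive programs whose visible heap is bounded [3, 7]. Our ports play the part of the cutpoints of [13], and saving and regluing heap fragments is taken from that line of work. There, procedure calls supply the stack and the bound on the visible heap is assumed. Here there are no calls, and both the stack and the bound must be derived, which is the purpose of Lemmas 4.2 and 4.3.

Murawski, Ramsay and Tzevelekos [11] showed that boundedly many data values suffice for reachability in pushdown register automata. Theorem 4.5 combines that idea with standard pushdown summaries.

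## 6. Conclusions

For navigational BAUML models with finite control and isolated instances, unidirectionality and cardinality-boundedness can be replaced by the absence of stars, forks and bypasses. This condition is checkable in polynomial time, and it is the weakest condition on skeletons that makes termination decidable. For all lifecycle properties, one must also bound the number of objects that can carry strings.

Our algorithms allow arbitrary lower cardinality bounds, but our reductions set them to zero. We have therefore not classified diagrams in which mandatory participation is fixed in advance. Nor have we treated interacting instances, or properties that quantify along associations.

## References

[1] P. A. Abdulla, C. Aiswarya, M. F. Atig, M. Montali, O. Rezine. Recency-bounded verification of dynamic database-driven systems. *PODS*, 2016.

[2] B. Bagheri Hariri, D. Calvanese, G. De Giacomo, A. Deutsch, M. Montali. Verification of relational data-centric dynamic systems with external services. *PODS*, 2013.

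[3] A. Bouajjani, S. Fratani, S. Qadeer. Context-bounded analysis of multithreaded programs with dynamic linked structures. *CAV*, 2007.

[4] D. Calvanese, S. Ghilardi, A. Gianola, M. Montali, A. Rivkin. Formal modeling and SMT-based parameterized verification of data-aware BPMN. *BPM*, 2019.

[5] D. Calvanese, M. Montali, M. Estañol, E. Teniente. Verifiable UML artifact-centric business process models. *CIKM*, 2014. Extended version: arXiv:1408.5094.

[6] S. A. Cook. Characterizations of pushdown machines in terms of time-bounded computers. *J. ACM* 18(1), 1971.

[7] F. S. de Boer, M. Bonsangue, J. Rot. It is pointless to point in bounded heaps. *Sci. Comput. Program.*, 2015.

[8] A. Deutsch, Y. Li, V. Vianu. Verification of hierarchical artifact systems. *PODS*, 2016.

[9] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[10] M. Montali, D. Calvanese. Soundness of data-aware, case-centric processes. *Int. J. Softw. Tools Technol. Transf.* 18(5), 2016.

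[11] A. S. Murawski, S. J. Ramsay, N. Tzevelekos. Reachability in pushdown register automata. *J. Comput. Syst. Sci.* 87, 2017.

[12] F. Neven, T. Schwentick, V. Vianu. Finite state machines for strings over infinite alphabets. *ACM Trans. Comput. Log.* 5(3), 2004.

[13] N. Rinetzky, J. Bauer, T. Reps, M. Sagiv, R. Wilhelm. A semantics for procedure local heaps and its abstractions. *POPL*, 2005.

[14] I. Walukiewicz. Pushdown processes: games and model-checking. *Inf. Comput.* 164(2), 2001.
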